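# Finitary axiomatisation and complexity for the always-validities of asynchronous announcement logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logic of asynchronous announcements, a formula is always-valid if it is true after every executable history of sendings and receptions. Balbiani, van Ditmarsch and Lerouvillois axiomatised these formulas, for at least two agents, using a rule with infinitely many premises. We give a sound and complete system with finitely many axiom schemata and finitary rules, for every finite non-empty set of agents. It is formulated in a conservative extension of their language by three kinds of modalities. In the original language, we show that their rule can be cut down to an explicit finite set of premises, and we give a variant for a single agent. Always-validity is decidable. With two or more agents it is TOWER-complete, even for formulas without sending modalities.

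## 1 Introduction

How much of the past must be inspected to establish that a statement about knowledge holds after every exchange of messages?

The question arises when sending and receiving are separate events, as in [10, 3]. Suppose that Alice and Bob read the same series of bulletins, each at their own pace. Alice knows what she has read, but Bob may be any number of bulletins behind her. A short statement about what she knows of his knowledge can therefore constrain an arbitrarily long stretch of the past.

The logic of asynchronous announcements [3] accordingly has two notions of validity. A formula is *$\epsilon$-valid* if it is true whenever nothing has happened yet, and *always-valid* if it is true after every executable history. The first notion is axiomatised in [3] by reduction to epistemic logic. For the second, Balbiani, van Ditmarsch and Lerouvillois [1] give a system $\mathbf{AA}^*$, sound and complete for at least two agents. It rests on the rule

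$$(\mathrm R^*)\qquad\text{from }\ \mathsf{empty}\to[\alpha]\varphi\ \text{ for all words }\alpha,\ \text{ infer }\varphi,$$

where $\mathsf{empty}$ says that the history is empty. This rule does not yield an enumeration of the always-validities, and the single-agent case is left open in [1].

We prove the following.

1. For every finite non-empty set of agents, a system $\mathbf{AA}^+$ with finitely many schemata and finitary rules is sound and complete. Its language has three additional kinds of modalities. Completeness holds for this whole language, and the theorems in the original language are exactly the always-validities of [1] (Theorems 8 and 9).
2. In the original language, with at least two agents, finitely many computable premises of $(\mathrm R^*)$ suffice (Theorem 19). A variant covers one agent (Theorem 21), where the system suggested in [1] turns out to be unsound.
3. Always-validity is decidable, and it is TOWER-complete with at least two agents (Theorem 22). In that case, no elementary bound on the length of the words in $(\mathrm R^*)$ gives a sound rule (Corollary 25).

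Section 2 presents the logic. Section 3 introduces $\mathbf{AA}^+$, and Section 4 proves it complete. Sections 5 and 6 return to the original language. Section 7 deals with complexity, and Section 8 with related work and the origin of our methods.

## 2 The logic of asynchronous announcements

### 2.1 Syntax

Fix a countably infinite set $P$ of atoms and a finite non-empty set $\mathcal A$ of agents.

**Definition 1 (Languages).** The language $\mathcal L^+$ is given by

$$\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\vee\varphi\mid\hat K_a\varphi\mid\langle\varphi\rangle\varphi\mid\langle a\rangle\varphi\mid\hat E_a\varphi\mid\langle a^*\rangle\varphi\mid\langle-\rangle\varphi .$$

Omitting the last three constructs gives the language $\mathcal L$ of [1]. Omitting the last five gives the modal language $\mathcal L_{ml}$. The boxes $K_a,E_a,[\psi],[a],[-]$ are defined as duals.

The modality $\langle\psi\rangle$ sends $\psi$, and $\langle a\rangle$ makes $a$ receive her next message. Among the new modalities, $\langle a^*\rangle$ iterates $\langle a\rangle$, and $\langle-\rangle$ withdraws the last message if nobody has received it. Finally, $\hat E_a$ is like $\hat K_a$, except that it also considers histories in which $a$ has not finished reading.

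A *word* $\alpha$ is a finite sequence of agents (receptions) and formulas (announcements), and $\langle\alpha\rangle$ is the corresponding sequence of diamonds. Let $|\alpha|_a$ count the occurrences of $a$, and $|\alpha|_!$ the announcements. The *lag* of $a$ is $\mathrm{lag}_a(\alpha)=|\alpha|_!-|\alpha|_a$. A *history* is a word none of whose prefixes has a negative lag. For histories we use the following notation.

- $\alpha{\upharpoonright}_!$ is the sequence of announcements in $\alpha$, and $\alpha{\upharpoonright}_{!a}$ consists of the first $|\alpha|_a$ of them.
- $\alpha\triangleright_a\beta$ means that $\beta{\upharpoonright}_!=\alpha{\upharpoonright}_{!a}$ and $\mathrm{lag}_a(\beta)=0$.
- $\alpha\approx\beta$ means that $\alpha$ and $\beta$ have the same sequence of announcements and the same lags.
- If all lags of $\alpha$ are positive, $\alpha^-$ is $\alpha$ with its last announcement deleted.

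### 2.2 Structures and semantics

A *model* is a triple $(W,\sim,V)$, where $W\neq\emptyset$, each $\sim_a$ is an equivalence relation on $W$, and $V:P\to\mathcal P(W)$.

**Definition 2 (Semantics).** Executability, written $\bowtie$, is given by:

- $s\bowtie\epsilon$ always;
- $s\bowtie\alpha a$ iff $s\bowtie\alpha$ and $\mathrm{lag}_a(\alpha)>0$;
- $s\bowtie\alpha\psi$ iff $s\bowtie\alpha$ and $s,\alpha\vDash\psi$.

A *point* is a pair $(s,\alpha)$ with $s\bowtie\alpha$. Formulas are evaluated at points. An atom $p$ is true iff $s\in V(p)$, the Boolean clauses are classical, and

$$\begin{array}{lll}
s,\alpha\vDash\hat K_a\varphi&\text{iff}&t,\beta\vDash\varphi\text{ for some point with }s\sim_at\text{ and }\alpha\triangleright_a\beta\\
s,\alpha\vDash\langle\psi\rangle\varphi&\text{iff}&s,\alpha\vDash\psi\text{ and }s,\alpha\psi\vDash\varphi\\
s,\alpha\vDash\langle a\rangle\varphi&\text{iff}&\mathrm{lag}_a(\alpha)>0\text{ and }s,\alpha a\vDash\varphi\\
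s,\alpha\vDash\hat E_a\varphi&\text{iff}&t,\beta\vDash\varphi\text{ for some point with }s\sim_at\text{ and }\beta{\upharpoonright}_!=\alpha{\upharpoonright}_{!a}\\
s,\alpha\vDash\langle a^*\rangle\varphi&\text{iff}&s,\alpha a^k\vDash\varphi\text{ for some }0\le k\le\mathrm{lag}_a(\alpha)\\
s,\alpha\vDash\langle-\rangle\varphi&\text{iff}&\text{all lags of }\alpha\text{ are positive and }s,\alpha^-\vDash\varphi .
\end{array}$$

A formula is *$\epsilon$-valid* if it is true at all points $(s,\epsilon)$. It is *always-valid*, written $\vDash^*\varphi$, if it is true at all points whose announcements belong to $\mathcal L$.

The recursion is on the *weight* of $(\alpha,\varphi)$, that is, the total length of $\varphi$ and of the announcements in $\alpha$. Executability is preserved by taking prefixes, and by appending receptions that make no lag negative. In particular, $(s,\alpha^-)$ above is a point. On $\mathcal L$, these are the semantics and the validities of [1].

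### 2.3 Some properties of the semantics

**Lemma 3.** Points $(s,\alpha)$ and $(s,\beta)$ with $\alpha\approx\beta$ satisfy the same formulas.

*Proof.* We use induction on the formula. The epistemic clauses depend only on $s$ and $\alpha{\upharpoonright}_{!a}$. For the other modalities, use $\alpha a^k\approx\beta a^k$, $\alpha^-\approx\beta^-$ and $\alpha\psi\approx\beta\psi$. In the last case, the hypothesis for $\psi$ shows that both histories are executable or neither is. ∎

We will repeatedly use the following observation.

> $(*)$ Let $s\bowtie\alpha$, with $\alpha\ne\epsilon$ and $\mathrm{lag}_b(\alpha)=0$. The last reception by $b$ then follows the last announcement. Deleting it gives a history $\beta$ with $s\bowtie\beta$ and $\beta b\approx\alpha$.

Enumerating the agents as $a_1,\dots,a_{|\mathcal A|}$, define

$$\begin{aligned}
\mathsf{new}&:=\textstyle\bigwedge_a\langle a\rangle\top,&
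\mathsf{init}&:=\textstyle\bigwedge_a([a]\bot\wedge E_a[a]\bot),\\
\Diamond\varphi&:=\langle a_1^*\rangle\cdots\langle a_{|\mathcal A|}^*\rangle\varphi,\qquad&
\hat S_a\varphi&:=\langle a^*\rangle([a]\bot\wedge\hat E_a\varphi).
\end{aligned}$$

The dual of $\hat S_a$ is $S_a$.

**Lemma 4.** At a point $(s,\alpha)$:

1. $\mathsf{init}$ holds iff $\alpha=\epsilon$;
2. $\Diamond\varphi$ holds iff $\varphi$ holds after some executable sequence of further receptions;
3. $\hat S_a\varphi$ holds iff $\varphi$ holds at some point $(t,\beta)$ with $s\sim_at$ and $\beta{\upharpoonright}_!=\alpha{\upharpoonright}_!$.

*Proof.* The only history without announcements is $\epsilon$, so $\mathsf{init}$ holds at $(s,\epsilon)$. If $\alpha\ne\epsilon$ and $[a]\bot$ holds, then $(*)$ refutes $E_a[a]\bot$. Item 2 follows from Lemma 3, and item 3 from the definitions. ∎

Next we introduce announcements that let each state prescribe its own pattern of receptions.

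**Definition 5 (Schedules).** A *schedule* is a history in which every announcement is replaced by the symbol $!$. Given a finite set $Q$ of atoms, choose effectively distinct atoms $q_{m,\ell}\notin Q$, for $m\ge1$ and $\ell\in\{0,\dots,m-1\}^{\mathcal A}$. Put

$$\gamma_m:=\bigvee_\ell\Big(q_{m,\ell}\wedge\bigwedge_a\langle a\rangle^{\ell(a)}[a]\bot\Big)\in\mathcal L .$$

Replacing the $m$-th $!$ of a schedule $\pi$ by $\gamma_m$, for every $m$, gives the *generic history* $\bar\pi$. A model is *scheduled* by $(\pi_t)_{t\in W}$ if $q_{m,\ell}$ holds at $t$ exactly when $\pi_t$ has an $m$-th $!$ and the lags just before it are $\ell$.

**Lemma 6.** In a scheduled model, $t\bowtie\bar\pi_t$ for every state $t$. Moreover, suppose that $t\bowtie\beta$ and $\beta{\upharpoonright}_!=\gamma_1\cdots\gamma_m$. Then $\pi_t$ has a prefix with $m$ announcements, and the lags of $\beta$ are at most those of the shortest such prefix.

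*Proof.* The formula $\gamma_m$ holds at a point $(t,\beta')$ iff $\pi_t$ has an $m$-th $!$ and $\beta'$ has the lags that precede it in $\pi_t$. The first claim follows by induction on prefixes. For the second, if $m>0$, apply this to the part of $\beta$ before $\gamma_m$, and note that later receptions only decrease lags. ∎

## 3 Axiomatisation $\mathbf{AA}^+$

**Definition 7.** The system $\mathbf{AA}^+$ consists of the following axioms and rules. Here $O$ ranges over the diamonds $\hat E_a,\langle a\rangle,\langle a^*\rangle,\langle-\rangle,\langle\chi\rangle$. The agents $a,b$ may coincide unless stated otherwise.

$$\begin{array}{lll}
&\text{all instances of tautologies}\\
(\mathrm{Add})&\neg O\bot,\quad O(\varphi\vee\psi)\to O\varphi\vee O\psi\\
(\mathrm{Func})&O\varphi\to\neg O\neg\varphi&O\text{ among }\langle a\rangle,\langle-\rangle,\langle\chi\rangle\\
(\mathrm K)&\hat K_a\varphi\leftrightarrow\hat E_a([a]\bot\wedge\varphi)\\
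(\mathrm{Star})&\langle a^*\rangle\varphi\leftrightarrow\varphi\vee\langle a\rangle\langle a^*\rangle\varphi\\
(\mathrm{Com})&\langle a\rangle\langle b\rangle\varphi\leftrightarrow\langle b\rangle\langle a\rangle\varphi\\
(\mathrm{Perm})&\langle b\rangle\theta\leftrightarrow\langle b\rangle\top\wedge\theta&\theta\text{ an atom, or }\hat E_a\varphi\text{ or }\langle a\rangle\top\text{ with }a\ne b\\
(\mathrm{W1})&\langle-\rangle\theta\leftrightarrow\mathsf{new}\wedge\theta&\theta\text{ an atom, }\top\text{ or }\hat E_a\varphi\\
(\mathrm{W2})&\langle-\rangle\langle a\rangle\varphi\leftrightarrow\langle a\rangle\langle-\rangle\varphi\\
(\mathrm{W3})&\hat S_a\langle-\rangle\varphi\to[-]\hat S_a\varphi\\
(\mathrm{A1})&\langle\psi\rangle\top\to\psi\\
(\mathrm{A2})&\langle\psi\rangle\langle-\rangle\varphi\leftrightarrow\psi\wedge\varphi\\
(\mathrm{A3})&\langle\psi\rangle\hat S_a\varphi\leftrightarrow\psi\wedge\hat S_a\langle\psi\rangle\Diamond\varphi\\
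(\mathrm T)&\varphi\to\hat S_a\varphi\\
(5)&\hat S_a\varphi\to S_a\hat S_a\varphi\\
(\mathrm{Fwd})&\langle b\rangle\varphi\to\hat S_a\varphi\\
(\mathrm{Back})&\neg\mathsf{init}\wedge[b]\bot\wedge\varphi\to\hat S_a\langle b\rangle\varphi\\
(\mathrm{Init})&\mathsf{init}\to S_a\,\mathsf{init}
\end{array}$$

- (MP) From $\varphi$ and $\varphi\to\psi$, infer $\psi$.
- (Mon) From $\varphi\to\psi$, infer $O\varphi\to O\psi$.
- (Löb) From $[a]\varphi\to\varphi$, infer $\varphi$.
- (Ind) From $\mathsf{init}\to\varphi$, $\ \langle-\rangle\varphi\to\varphi$ and $\varphi\to\bigwedge_a[a]([a]\bot\to\varphi)$, infer $\varphi$.

We write $\vdash\varphi$ for derivability in $\mathbf{AA}^+$.

Rule (Ind) takes the place of $(\mathrm R^*)$. Its second premise says that $\varphi$ survives any announcement. Its third says that $\varphi$ survives a reception *that empties the receiver's queue*. By Lemma 3 no other receptions need to be considered. This matters for completeness, because a bounded description of a queue can be updated when a message is appended or the only message is read, but not in general when a long queue loses its first message.

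**Theorem 8 (Soundness).** Every theorem of $\mathbf{AA}^+$ is true at every point.

*Proof.* Axiom (Com) follows from Lemma 3. Axioms (T), (5), (Fwd) and (Init) follow from Lemma 4, and (Back) follows from Lemmas 3 and 4 with $(*)$. For (W3), if $\alpha$ and $\beta$ have the same announcements, so do $\alpha^-$ and $\beta^-$. For (A3), a history has the same announcements as $\alpha\psi$ iff it consists of some $\beta\psi$ with $\beta{\upharpoonright}_!=\alpha{\upharpoonright}_!$, followed by receptions. The other axioms, (MP) and (Mon) are immediate from Definition 2.

Rule (Löb) is sound by induction on the lag of $a$. For (Ind), assume the premises and prove $s,\alpha\vDash\varphi$ by induction on the length of $\alpha$. If $\alpha=\epsilon$, use the first premise. If all lags are positive, use the second and the hypothesis for $\alpha^-$. Otherwise $(*)$ gives a shorter $\beta$ with $\beta b\approx\alpha$ and $\mathrm{lag}_b(\alpha)=0$, and we use the third premise and Lemma 3. ∎

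Put $h=|\mathcal A|+2$. For a formula $\varphi$ of length $n$, define

$$r(\varphi)=(h+1)^n,\qquad B_0=2^{2^n},\qquad B_{i+1}=2^{2^{\,n+3|\mathcal A|B_i}},\qquad N(\varphi)=B_{(r(\varphi)+1)h}.$$

Let $H(\varphi)$ be the finite set of generic histories of length at most $N(\varphi)$, where $Q$ is the set of atoms of $\varphi$.

**Theorem 9 (Completeness).** If $\varphi\in\mathcal L^+$ is not derivable, then $\varphi$ is false at a point $(s,\alpha)$ with $\alpha\in H(\varphi)$, in a model with at most $(1+|\mathcal A|N(\varphi)^2)^{r(\varphi)}$ states. Consequently, $\vdash\varphi$ if and only if $\vDash^*\varphi$.

The second assertion follows from the first and Theorem 8, since generic announcements belong to $\mathcal L$. The next section proves the first.

## 4 Completeness of $\mathbf{AA}^+$

We first put formulas in a normal form that separates the queues of the agents. We then use (Ind) to give every consistent formula a finite past, and assemble such pasts into a model.

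By (Add) and (Mon), every $O$ is a normal diamond, and hence so is $\hat S_a$. By (T) and (5), $\hat S_a$ obeys S5. The diamonds in (Func) distribute over conjunction and satisfy $O\neg\varphi\leftrightarrow O\top\wedge\neg O\varphi$. We use these facts freely. Fix a finite set $Q$ of atoms.

### 4.1 Separation

**Definition 10 (Separated formulas).** The *$a$-local* formulas $\lambda$ and the *separated* formulas $\chi$ are defined simultaneously. The former are given by

$$\lambda::=\top\mid\hat E_a\chi\mid\neg\lambda\mid\lambda\vee\lambda\mid\langle a\rangle\lambda\mid\langle a^*\rangle\lambda .$$

The latter are the Boolean combinations of atoms of $Q$ and of formulas that are local for some agent. The *rank* of a separated formula is its modal depth, where $\langle a\rangle$ and $\langle a^*\rangle$ count $1$ and $\hat E_a$ counts $h-1$. Let $\mathrm{Sep}_r$ be the set of formulas provably equivalent to a separated formula of rank at most $r$.

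Call $\nu$ *$b$-stable* if $\vdash\langle b\rangle\nu\leftrightarrow\langle b\rangle\top\wedge\nu$. The $b$-stable formulas are closed under Boolean operations.

**Lemma 11.**

1. If $\vdash\theta\leftrightarrow\varphi\vee\langle a\rangle\theta$, then $\vdash\theta\leftrightarrow\langle a^*\rangle\varphi$.
2. Both $\langle-\rangle$ and $\langle b\rangle$ provably commute with $\langle a^*\rangle$.
3. If $\nu$ is $a$-stable and $O$ is $\langle a\rangle$ or $\langle a^*\rangle$, then $\vdash O(\varphi\wedge\nu)\leftrightarrow O\varphi\wedge\nu$.
4. Every $a$-local formula is $b$-stable for $b\ne a$.
5. $\hat S_a\varphi$ is $b$-stable for every $b$, and $\vdash\Diamond\varphi\to\hat S_a\varphi$.
6. $\vdash\langle-\rangle\langle a\rangle\top\leftrightarrow\langle a\rangle\mathsf{new}$, and $\vdash\langle a\rangle\mathsf{new}\leftrightarrow\mathsf{new}\wedge\langle a\rangle\langle a\rangle\top$.

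*Proof.* (1) Let $\eta$ be the desired equivalence. The assumption and (Star) give $[a]\eta\to\eta$. Apply (Löb).

(2) By (Star) and (W2), $\theta=\langle-\rangle\langle a^*\rangle\varphi$ satisfies $\theta\leftrightarrow\langle-\rangle\varphi\vee\langle a\rangle\theta$. Apply item 1. For $\langle b\rangle$, use (Com) in place of (W2).

(3) For $\langle a\rangle$, distribute over the conjunction. It follows that $\theta=\langle a^*\rangle\varphi\wedge\nu$ satisfies $\theta\leftrightarrow(\varphi\wedge\nu)\vee\langle a\rangle\theta$. Apply item 1.

(4) We use induction, with (Perm) for $\hat E_a\chi$. By (Perm), $\langle b\rangle\top$ is $a$-stable. So for $O$ as in item 3, the following are successively equivalent: $\langle b\rangle O\lambda$, $\ O\langle b\rangle\lambda$, $\ O(\lambda\wedge\langle b\rangle\top)$, $\ O\lambda\wedge\langle b\rangle\top$.

(5) By (Fwd) and S5, $\vdash\langle b\rangle\nu\to\nu$ both for $\nu=\hat S_a\varphi$ and for its negation. This gives stability. Item 3 then gives $\langle b^*\rangle\hat S_a\varphi\to\hat S_a\varphi$ for every $b$, and we conclude by (T).

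(6) Use (W1) and (W2) for the first equivalence, and (Perm) for the second. ∎

**Lemma 12.** Let $\chi\in\mathrm{Sep}_r$. Then:

- $\langle a\rangle\chi$, $\langle a^*\rangle\chi$ and $\langle-\rangle\chi$ are in $\mathrm{Sep}_{r+1}$;
- $\hat E_a\chi$, $\hat K_a\chi$ and $\hat S_a\chi$ are in $\mathrm{Sep}_{r+h}$.

Moreover, if $\hat E_a\theta$ is separated of rank at most $r$, then $\theta,\Diamond\theta\in\mathrm{Sep}_{r-1}$.

*Proof.* Write $\chi$ as a disjunction of formulas $\lambda\wedge\nu$ of rank at most $r$, where $\lambda$ is $a$-local and $\nu$ is a Boolean combination of atoms and formulas local for other agents. Each $\nu$ is $a$-stable, so Lemma 11(3) handles $\langle a\rangle$ and $\langle a^*\rangle$.

For $\langle-\rangle$, use induction on the separated formula, with (W1), (Func), (W2), Lemma 11(2) and the cases just proved. The epistemic cases follow from (K) and the definition of rank. Finally, $\theta$ has rank at most $r-(h-1)$, and $\Diamond$ consists of $h-2$ starred diamonds. ∎

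We now describe the effect of appending a message to all queues. For separated $\chi$, let $G(\chi)$ be the set of formulas $\hat E_a\theta$ that occur in $\chi$ outside the scope of any $\hat E$. Given a finite set $G$ of such formulas and $D\subseteq G$, put

$$\delta_D:=\bigwedge_{\hat E_a\theta\in D}\hat S_a\theta\ \wedge\bigwedge_{\hat E_a\theta\in G\setminus D}\neg\hat S_a\theta .$$

Thus $\delta_D$ says which members of $G$ will hold once all messages are read. It is $b$-stable for every $b$.

For local $\lambda$ with $G(\lambda)\subseteq G$, define a constant $\mathrm{val}_D(\lambda)\in\{\top,\bot\}$. For separated $\chi$ with $G(\chi)\subseteq G$, define a formula $\chi^D$. Both maps commute with $\top$ and the Boolean operations, $p^D=p$, and

$$\begin{aligned}
\mathrm{val}_D(\hat E_a\theta)&=\top\text{ iff }\hat E_a\theta\in D,\qquad&(\hat E_a\theta)^D&=\hat E_a\theta,\\
\mathrm{val}_D(\langle a\rangle\lambda)&=\bot,&(\langle a\rangle\lambda)^D&=\langle a\rangle\lambda^D\vee([a]\bot\wedge\mathrm{val}_D(\lambda)),\\
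\mathrm{val}_D(\langle a^*\rangle\lambda)&=\mathrm{val}_D(\lambda),&(\langle a^*\rangle\lambda)^D&=\langle a^*\rangle\lambda^D\vee\mathrm{val}_D(\lambda).
\end{aligned}$$

The formula $\chi^D$ is separated, and its rank is at most that of $\chi$.

**Lemma 13.** For $a$-local $\lambda$ and separated $\chi$ as above:

1. $\vdash\delta_D\wedge[a]\bot\to(\lambda\leftrightarrow\mathrm{val}_D(\lambda))$;
2. $\vdash\delta_D\wedge\mathsf{new}\to(\chi\leftrightarrow\langle-\rangle\chi^D)$.

*Proof.* (1) Under $[a]\bot$, (Star) gives $\langle a^*\rangle\varphi\leftrightarrow\varphi$, and hence $\hat S_a\theta\leftrightarrow\hat E_a\theta$. The claim follows by induction on $\lambda$.

(2) We use induction on $\chi$. The base cases are (W1), and the Boolean cases follow from (Func). By Lemma 11(6) and stability, $\delta_D\wedge\mathsf{new}$ implies one of

$$\text{(I)}\ \ \langle a\rangle(\delta_D\wedge\mathsf{new})\wedge\langle-\rangle\langle a\rangle\top,\qquad\quad
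\text{(II)}\ \ \langle a\rangle(\delta_D\wedge[a]\bot)\wedge\langle-\rangle[a]\bot .$$

*Case $\langle a\rangle\lambda$.* Under (I), the induction hypothesis and (W2) make both sides equivalent to $\langle-\rangle\langle a\rangle\lambda^D$. Under (II), both are equivalent to $\mathrm{val}_D(\lambda)$, using item 1.

*Case $\langle a^*\rangle\lambda$.* Let $\eta$ be the implication to be proved. The formula $[a]\eta\wedge\delta_D\wedge\mathsf{new}$ implies

$$\langle a\rangle\langle a^*\rangle\lambda\ \leftrightarrow\ \langle-\rangle\langle a\rangle\langle a^*\rangle\lambda^D\vee\mathrm{val}_D(\lambda).$$

Indeed, under (I) this follows from $[a]\eta$ and (W2), and under (II) both sides are equivalent to $\mathrm{val}_D(\lambda)$. The induction hypothesis also gives $\lambda\leftrightarrow\langle-\rangle\lambda^D$. Taking the disjunction of the two equivalences and applying (Star) on each side gives $\langle a^*\rangle\lambda\leftrightarrow\langle-\rangle(\langle a^*\rangle\lambda)^D$. Hence $\vdash[a]\eta\to\eta$, and (Löb) applies. ∎

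**Proposition 14 (Separation).** Every $\varphi\in\mathcal L^+$ with atoms in $Q$ belongs to $\mathrm{Sep}_{r(\varphi)}$.

*Proof.* We show by induction on $r$ that $\psi\in\mathrm{Sep}_{r'}$ and $\chi\in\mathrm{Sep}_r$ imply $\langle\psi\rangle\chi\in\mathrm{Sep}_{r'+hr}$. With Lemma 12, the proposition then follows by induction on $\varphi$.

We may assume that $\chi$ is separated. Axioms (A1), (A2), (W1) and (Func) give $\langle\psi\rangle\top\leftrightarrow\psi$ and $[\psi]\mathsf{new}$. Take $G=G(\chi)$. The disjunction of all $\delta_D$ is a tautology, so Lemma 13(2) and (A2) give

$$\vdash\langle\psi\rangle\chi\leftrightarrow\bigvee_{D\subseteq G}\big(\langle\psi\rangle\delta_D\wedge\chi^D\big).$$

By (Func) and (A3), $\langle\psi\rangle\delta_D$ is equivalent to a Boolean combination of $\psi$ and the formulas $\hat S_a\langle\psi\rangle\Diamond\theta$ with $\hat E_a\theta\in G$. There are no such formulas if $r=0$. Otherwise $\Diamond\theta\in\mathrm{Sep}_{r-1}$, so the induction hypothesis and Lemma 12 put them in $\mathrm{Sep}_{r'+h(r-1)+h}$. ∎

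### 4.2 Types and runs

Modulo provable equivalence, $\mathrm{Sep}_i$ is a Boolean algebra. The algebra $\mathrm{Sep}_0$ is generated by $Q$. The algebra $\mathrm{Sep}_{i+1}$ is generated by $Q$ and certain formulas $\hat E_a\chi,\langle a\rangle\chi,\langle a^*\rangle\chi$ with $\chi\in\mathrm{Sep}_i$. Hence $\mathrm{Sep}_i$ has at most $B_i$ elements when $|Q|\le n$.

A *$j$-type* is a minimal consistent element of the algebra $\mathrm{Sep}_{(j+1)h}$. We write $\tau\vdash\varphi$ for $\vdash\tau\to\varphi$. The disjunction of all $j$-types is derivable, and a $j$-type entails every formula of $\mathrm{Sep}_{(j+1)h}$ with which it is consistent. In particular, every type decides $\mathsf{init}$, $\langle a\rangle\top$ and $\langle a\rangle\langle a\rangle\top$.

**Definition 15 (Runs).** For $j$-types $\tau,\tau'$, write

- $\tau\xrightarrow{b}\tau'$ if $\tau\wedge\langle b\rangle([b]\bot\wedge\tau')$ is consistent;
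- $\tau\xrightarrow{!}\tau'$ if $\tau'\wedge\langle-\rangle\tau$ is consistent.

A *$j$-run* is a sequence $\tau_0\xrightarrow{\mu_1}\cdots\xrightarrow{\mu_l}\tau_l$ with $\tau_0\vdash\mathsf{init}$. The *level* of position $i$ is the number of symbols $!$ in $\mu_1\cdots\mu_i$. The *height* of the run is the level of its last position.

If $\tau\xrightarrow{b}\tau'$, then $\tau$ and $\tau'$ agree on all $b$-stable formulas of $\mathrm{Sep}_{(j+1)h}$. By (Perm) and (W1), all types in a run agree on the atoms of $Q$.

**Lemma 16.**

1. In a run, $\mu_1\cdots\mu_l$ is a schedule, and $\tau_i\vdash[a]\bot$ iff $a$ has lag $0$ in $\mu_1\cdots\mu_i$.
2. Every $j$-type ends a $j$-run in which no type is repeated.

*Proof.* (1) We show by induction on $i$ that $\mu_1\cdots\mu_i$ is a schedule and that, for $k=1,2$, we have $\tau_i\vdash\langle a\rangle^k\top$ iff the lag of $a$ is at least $k$. For $i=0$, use $\tau_0\vdash\mathsf{init}$.

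If $\mu_i=b$, then $\tau_{i-1}$ is consistent with $\langle b\rangle[b]\bot$. So the lag of $b$ goes from $1$ to $0$, in agreement with $\tau_i\vdash[b]\bot$. Stability handles the other agents. If $\mu_i={!}$, then $\tau_i\vdash\mathsf{new}$, and by Lemma 11(6) we have $\tau_i\vdash\langle a\rangle\langle a\rangle\top$ iff $\tau_{i-1}\vdash\langle a\rangle\top$.

(2) Let $\theta$ be the disjunction of the $j$-types that end a run. Every type consistent with $\mathsf{init}$ is among them, so $\vdash\mathsf{init}\to\theta$. If $\langle-\rangle\theta\wedge\neg\theta$ or $\theta\wedge\langle a\rangle([a]\bot\wedge\neg\theta)$ were consistent, there would be a step from a type that ends a run to one that does not. Hence (Ind) gives $\vdash\theta$, so every type ends a run. Repetitions are removed by cutting out loops. ∎

Given a $(j+1)$-run $\rho$, an agent $a$ and a level $m$ of $\rho$, put

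$$X_m^a(\rho):=\{\tau\mid\tau\text{ is a }j\text{-type and }\sigma\vdash\hat S_a\tau\},$$

where $\sigma$ is any type at level $m$ in $\rho$. The choice of $\sigma$ does not matter, because $\hat S_a\tau$ lies in $\mathrm{Sep}_{(j+2)h}$ and is stable for all agents.

**Lemma 17 (Existence Lemma).** Every $\tau\in X_m^a(\rho)$ ends a $j$-run of height $m$ whose types at level $i$ belong to $X_i^a(\rho)$, for all $i\le m$.

*Proof.* We use induction on $m$ and, for fixed $m$, on the number of agents $b$ with $\tau\vdash[b]\bot$.

If $m=0$, the first type of $\rho$ entails $\hat S_a\tau$ and, by (Init), $S_a\mathsf{init}$. So $\tau\vdash\mathsf{init}$, and $\tau$ alone is a run.

Let $m>0$, and let $\sigma'\xrightarrow{!}\sigma$ be the step at which $\rho$ enters level $m$. Then $\sigma\vdash\mathsf{new}$, so $\sigma\vdash\neg\mathsf{init}$. By (Init) and S5, $\vdash\hat S_a\mathsf{init}\to\mathsf{init}$. Therefore $\tau\vdash\neg\mathsf{init}$. We distinguish two cases.

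*Case $\tau\vdash[b]\bot$ for some $b$.* By (Back) and S5, $\sigma\vdash\hat S_a\langle b\rangle\tau$. Choose a $j$-type $\tau'$ such that $\sigma\wedge\hat S_a(\tau'\wedge\langle b\rangle\tau)$ is consistent. Then $\tau'\in X_m^a(\rho)$ and $\tau'\xrightarrow{b}\tau$. Moreover $\tau'\vdash\langle b\rangle\top$, and $\tau'$ agrees with $\tau$ on $[c]\bot$ for $c\neq b$. The induction hypothesis gives a run for $\tau'$, which we extend by $\tau$.

*Case $\tau\vdash\mathsf{new}$.* Here $\tau\vdash\langle-\rangle\top$. The formula $\sigma\wedge\langle-\rangle\sigma'$ is consistent and entails $\hat S_a\tau$. So there is a $j$-type $\tau'$ such that

$$\langle-\rangle\sigma'\wedge\hat S_a(\tau\wedge\langle-\rangle\tau')$$

is consistent. Then $\tau'\xrightarrow{!}\tau$. By (W3), $\sigma'\wedge\hat S_a\tau'$ is consistent, so $\tau'\in X_{m-1}^a(\rho)$. Again we extend the run for $\tau'$. ∎

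### 4.3 The model

From an $r$-run we build a finite tree. Each node $t$ has a *grade* $j$ and carries a $j$-run $\rho_t$. The root has grade $r$ and carries the given run.

Let $t$ have grade $j+1$, and let $a$ be any agent such that $t$ is not itself an $a$-child. For each level $m$ of $\rho_t$ and each $\tau\in X_m^a(\rho_t)$, give $t$ an *$a$-child* of grade $j$, carrying a run supplied by Lemma 17. Nodes of grade $0$ are leaves.

The states of the model are the nodes. The *$a$-head* of $t$ is its parent if $t$ is an $a$-child, and $t$ otherwise. Let $t\sim_au$ iff $t$ and $u$ have the same $a$-head. An atom of $Q$ is true at $t$ iff the types of $\rho_t$ entail it. The atoms $q_{m,\ell}$ are interpreted so that the model is scheduled by the schedules of the runs $\rho_t$.

Let $\tau_{t,i}$ be the type at position $i$ of $\rho_t$, and let $\alpha_{t,i}$ be the generic history of the first $i$ steps. By Lemma 6, $(t,\alpha_{t,i})$ is a point.

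**Lemma 18 (Truth Lemma).** If $t$ has grade at least $k$ and $\chi\in\mathrm{Sep}_k$, then for every position $i$ of $\rho_t$,

$$t,\alpha_{t,i}\vDash\chi\quad\text{iff}\quad\tau_{t,i}\vdash\chi .$$

*Proof.* We use induction on $k$, and begin with a claim.

*Claim.* If $\hat E_a\theta$ is separated of rank at most $k$, then $\tau_{t,i}$ decides $\hat S_a\theta$, and the equivalence holds for $\hat S_a\theta$.

Here $k\ge2$, and $\hat S_a\theta$ has rank at most $k+1\le kh$. Let $m$ be the level of $i$, let $v$ be the $a$-head of $t$, and let $\sigma$ be a type at level $m$ in $\rho_v$. The $\sim_a$-class of $t$ consists of $v$, of grade at least $k$, and its $a$-children, of grade at least $k-1$. All their types decide $\mathrm{Sep}_{kh}$. We have:

> $(\dagger)$ If $u\sim_at$ and a type $\tau$ at level $m$ in $\rho_u$ entails $\eta\in\mathrm{Sep}_{kh}$, then $\sigma\vdash\hat S_a\eta$.

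If $u\ne v$, this holds because $\tau\in X_m^a(\rho_v)$. If $u=v$, then $\tau\vdash\hat S_a\eta$ by (T), and $\tau$ and $\sigma$ agree on this stable formula of $\mathrm{Sep}_{(k+1)h}$.

Apply $(\dagger)$ with $u=t$ to $\hat S_a\theta$ and to its negation. By S5, $\tau_{t,i}$ and $\sigma$ agree on $\hat S_a\theta$.

Suppose that $\sigma\vdash\hat S_a\theta$. Then some $\tau\in X_m^a(\rho_v)$ entails $\theta$, and $v$ has an $a$-child whose run has height $m$ and ends in $\tau$. Since $\theta\in\mathrm{Sep}_{k-1}$, the induction hypothesis makes $\theta$ true at the last point of that run. By Lemma 4, $t,\alpha_{t,i}\vDash\hat S_a\theta$.

Conversely, suppose that $u,\beta\vDash\theta$, where $u\sim_at$ and $\beta{\upharpoonright}_!=\gamma_1\cdots\gamma_m$. By Lemma 6, $\rho_u$ has a first position $i'$ of level $m$, and the lags of $\beta$ are at most those of $\alpha_{u,i'}$. By Lemmas 3 and 4, $u,\alpha_{u,i'}\vDash\Diamond\theta$. Since $\Diamond\theta\in\mathrm{Sep}_{k-1}$, the induction hypothesis gives $\tau_{u,i'}\vdash\Diamond\theta$. Then $(\dagger)$ gives $\sigma\vdash\hat S_a\Diamond\theta$, and so $\sigma\vdash\hat S_a\theta$ by Lemma 11(5) and S5. This proves the claim.

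We now use induction on $i$, simultaneously for all $\chi\in\mathrm{Sep}_k$. By soundness we may assume that $\chi$ is separated. Atoms and Boolean operations are immediate, so let $\chi$ be an $a$-local formula $\lambda$. By the claim, there is $D\subseteq G(\lambda)$ such that $\delta_D$ is both true at $(t,\alpha_{t,i})$ and entailed by $\tau_{t,i}$. By soundness, each derivable equivalence used below applies to the point as well as to the type.

- *The lag of $a$ is $0$.* This includes the cases $i=0$ and $\mu_i=a$. By Lemmas 16(1) and 13(1), both sides hold iff $\mathrm{val}_D(\lambda)=\top$.
- *The step $\mu_i$ is an agent $b\ne a$.* Since $\lambda$ is $b$-stable, neither side changes from position $i-1$ to position $i$.
- *The step $\mu_i$ is $!$.* By Lemma 13(2), $t,\alpha_{t,i}\vDash\lambda$ iff $t,\alpha_{t,i-1}\vDash\lambda^D$. As $\tau_{t,i}\wedge\langle-\rangle\tau_{t,i-1}$ is consistent, the same lemma gives $\tau_{t,i}\vdash\lambda$ iff $\tau_{t,i-1}\vdash\lambda^D$. The hypothesis for $i-1$ applies because $\lambda^D\in\mathrm{Sep}_k$. ∎

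*Proof of Theorem 9.* Let $Q$ be the set of atoms of $\varphi$, and put $r=r(\varphi)$ and $N=N(\varphi)$. The formula $\neg\varphi$ is consistent and lies in $\mathrm{Sep}_r$, so some $r$-type entails it. By Lemma 16(2), this type ends a run with fewer than $N$ steps. Build the model from that run. By the Truth Lemma, $\varphi$ is false at the root after a history in $H(\varphi)$.

All runs in the tree have height less than $N$, so each node has at most $|\mathcal A|N^2$ children. The depth is at most $r$, which gives the bound on the number of states. ∎

## 5 A finitary rule for the original language

In this section and the next, all formulas and announcements belong to $\mathcal L$. Put $\mathsf{empty}:=\bigwedge_a[a]\bot\wedge\bigwedge_{a,b}K_a[b]\bot$. Besides $(\mathrm R^*)$, the system $\mathbf{AA}^*$ of [1] consists of normal modal logic for $K_a$ and $[\alpha]$ (in which we include the duality laws), axioms 4 and 5 for $K_a$, and

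$$\begin{gathered}
\mathsf{empty}\to K_a\mathsf{empty},\qquad\mathsf{empty}\to(K_a\varphi\to\varphi),\qquad\langle\varphi\rangle\top\leftrightarrow\varphi,\\
\langle\alpha\rangle\varphi\to[\alpha]\varphi,\qquad(p\to[\alpha]p)\wedge(\neg p\to[\alpha]\neg p),\\
[\alpha]\langle a\rangle\top\ \text{ if }|\alpha|_a<|\alpha|_!,\qquad\mathsf{empty}\to[\alpha][a]\bot\ \text{ if }|\alpha|_a\ge|\alpha|_!,\\
\mathsf{empty}\to\Big([\alpha]K_a\varphi\leftrightarrow[\alpha]\bot\vee\textstyle\bigwedge_{\alpha\triangleright_a\beta}K_a[\beta]\varphi\Big).
\end{gathered}$$

It is sound for always-validity when $|\mathcal A|\ge2$ [1, Section 3].

We need the reduction of [3] in the following form. Define $R(\alpha,\varphi)\in\mathcal L_{ml}$ to be $\bot$ if $\alpha$ is not a history. Otherwise, with $\mu$ an agent or a formula, put

$$\begin{aligned}
R(\epsilon,\top)&=\top,&R(\alpha,\neg\varphi)&=R(\alpha,\top)\wedge\neg R(\alpha,\varphi),\\
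R(\alpha a,\top)&=R(\alpha,\top),&R(\alpha,\varphi\vee\psi)&=R(\alpha,\varphi)\vee R(\alpha,\psi),\\
R(\alpha\psi,\top)&=R(\alpha,\psi),&R(\alpha,\langle\mu\rangle\varphi)&=R(\alpha\mu,\varphi),\\
R(\alpha,p)&=R(\alpha,\top)\wedge p,\quad&R(\alpha,\hat K_a\varphi)&=R(\alpha,\top)\wedge\textstyle\bigvee_{\alpha\triangleright_a\beta}\hat K_aR(\beta,\varphi).
\end{aligned}$$

The recursion is on the weight and then on the length of the word. It mirrors Definition 2, so $R(\alpha,\varphi)$ holds at $s$ in the ordinary Kripke semantics iff $s\bowtie\alpha$ and $s,\alpha\vDash\varphi$.

**Theorem 19.** Let $|\mathcal A|\ge2$. Then $\mathbf{AA}^*$ remains sound and complete when $(\mathrm R^*)$ is replaced by the finitary rule

$$\text{from }\ \mathsf{empty}\to[\alpha]\varphi\ \text{ for all }\alpha\in H(\varphi),\ \text{ infer }\varphi .$$

*Proof.* Suppose that the premises are always-valid. Since $\mathsf{empty}$ is $\epsilon$-valid, $\varphi$ holds at all points with history in $H(\varphi)$. By Theorem 9 it is always-valid. So the rule is sound.

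For completeness, let $\vdash_0$ denote derivability in $\mathbf{AA}^*$ without $(\mathrm R^*)$. Induction along the definition of $R$ gives

$$\vdash_0\mathsf{empty}\to(\langle\alpha\rangle\varphi\leftrightarrow R(\alpha,\varphi)).$$

Indeed, a word that is not a history has a prefix $\beta a$ for which $\mathsf{empty}\to[\beta][a]\bot$ is an axiom. The clauses for $\top$ use the axioms $[\alpha]\langle a\rangle\top$ and $\langle\psi\rangle\top\leftrightarrow\psi$. Those for atoms and Boolean operations use permanence, functionality and normality, and the clause for $\langle\mu\rangle$ is notational. The clause for $\hat K_a$ is the dual of the last axiom, and $\mathsf{empty}\to K_a\mathsf{empty}$ lets us apply the induction hypothesis under $\hat K_a$.

Next, $\vdash_0\mathsf{empty}\to\theta$ for every S5 theorem $\theta\in\mathcal L_{ml}$. This follows by induction on the S5 derivation, with $\mathsf{empty}\to K_a\mathsf{empty}$ handling necessitation.

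If $\psi$ is $\epsilon$-valid, then $R(\epsilon,\psi)$ is an S5 theorem, and therefore $\vdash_0\mathsf{empty}\to\psi$. For always-valid $\varphi$, taking $\psi=[\alpha]\varphi$ gives every premise of the rule. ∎

## 6 Single-agent case

Theorem 9 already covers $\mathcal A=\{a\}$. Within $\mathcal L$, it is suggested in [1, Section 5] that one should replace $\mathsf{empty}$ by $[a]\bot$ in $\mathbf{AA}^*$.

**Proposition 20.** For one agent, this replacement gives an unsound system.

*Proof.* Take two states $s\sim_at$, with $p$ true only at $s$, and let $\psi=p\vee\langle a\rangle\top$. The last axiom would have the instance

$$[a]\bot\to\big([\psi a]K_ap\leftrightarrow[\psi a]\bot\vee K_a[\psi a]p\big).$$

At $(s,\top a)$ the antecedent holds. So does $K_a[\psi a]p$, because $\psi$ is false at $(t,\top a)$. However, $s\bowtie\top a\psi a$ and $\top a\psi a\triangleright_a\top\psi aa$. The latter history is executable at $t$, since $\psi$ holds at $(t,\top)$. Hence $[\psi a]K_ap$ is false at $(s,\top a)$. ∎

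As $[\psi a]K_ap$ holds at $(s,\epsilon)$, this example also refutes the $\epsilon$-validity of $\varphi\leftrightarrow\langle\top a\rangle\varphi$ asserted in the same section of [1]. The main theorem of [1] does not depend on that assertion.

**Theorem 21.** For one agent, the always-validities of $\mathcal L$ are exactly the formulas derivable from the S5 theorems of $\mathcal L_{ml}$ by the finitary rule

$$\text{from }\ \neg R(\alpha,\neg\varphi)\ \text{ for all }\alpha\in H(\varphi),\ \text{ infer }\varphi .$$

*Proof.* Given a point $(s,\alpha)$, consider the submodel of the states at which some history with announcements $\alpha{\upharpoonright}_{!a}$ is executable. It contains $s$. Since $\triangleright_a$ preserves $\alpha{\upharpoonright}_{!a}$, induction shows that a formula of $\mathcal L_{ml}$ holds at $(s,\alpha)$ iff it holds at $s$ in this submodel. For $\alpha=\epsilon$ the submodel is the whole model. So the always-validities in $\mathcal L_{ml}$ are exactly the S5 theorems.

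It follows that the premises are always-valid iff they are S5 theorems, that is, iff $\varphi$ holds at all points with history in $H(\varphi)$. By Theorem 9, this is equivalent to $\vDash^*\varphi$. ∎

## 7 Complexity of always-validity

Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(k+1)=2^{\mathrm{tower}(k)}$. The class TOWER consists of the problems decidable in time, or equivalently in space, $\mathrm{tower}(f(n))$ for some elementary function $f$. Hardness refers to elementary many-one reductions [12].

**Theorem 22.** For every fixed $\mathcal A$, always-validity in $\mathcal L^+$ belongs to TOWER. If $|\mathcal A|\ge2$, it is TOWER-hard already for the formulas of $\mathcal L$ without sending modalities.

*Proof of the upper bound.* Search through the models and histories allowed by Theorem 9, interpreting only the atoms that occur in $\varphi$ and $H(\varphi)$. Truth is computed by Definition 2. The recursion depth is bounded by the weight, and the branching by the number of states times an exponential in the weight. The total time is thus elementary in $N(\varphi)$, and $N(\varphi)\le\mathrm{tower}(2^{O(n)})$. ∎

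For the lower bound, fix distinct agents $a,b$. We read the sequence of announcements backwards as a flow of time, and measure long intervals in it by nested timers. This adapts the yardstick method [13, 9].

### 7.1 Reading histories backwards

We use finitely many *variables* $x$, each with its own atom $p_x$, and further atoms called *labels*. *Clauses* are the formulas of $\mathcal L$ generated by Boolean operations and the abbreviations

$$\begin{aligned}
{\bigcirc}x&:=\hat K_b(p_x\wedge\langle a\rangle\langle a\rangle\top),\\
x&:=\langle b\rangle\hat K_b(p_x\wedge\langle a\rangle\langle a\rangle\top),\\
\exists_pC&:=\langle b\rangle\hat K_b\big([a]\bot\wedge\hat K_a(p\wedge\langle b\rangle[b]\bot\wedge C)\big),
\end{aligned}$$

where $C$ is a clause and $p$ is a disjunction of labels. The dual of $\exists_p$ is $\forall_p$.

Fix any model and announcements $\psi_1,\dots,\psi_n$. For $0\le i<n$, call $t$ *present at time $i$* if some history with announcements $\psi_1\cdots\psi_{n-i}$ is executable at $t$. A present state remains present at later times. By changing the receptions after the last announcement, we can give $a$ lag $0$ in such a history, and give $b$ either lag $0$ or lag $1$.

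For $t$ present at time $i$, write $t,i\Vdash C$ if $C$ holds at a point $(t,\alpha)$ such that $\alpha{\upharpoonright}_!$ is a prefix of $\psi_1\cdots\psi_n$, $\ |\alpha|_b=n-i-1$ and $\mathrm{lag}_b(\alpha)>0$. The choice of $\alpha$ is irrelevant, because $C$ is a Boolean combination of formulas $\hat K_b\theta$ and $\langle b\rangle\hat K_b\theta$. Unfolding the definitions gives:

- $t,i\Vdash{\bigcirc}x$ iff $t,i+1\Vdash x$, provided $i+1<n$;
- $t,i\Vdash\exists_pC$ iff $v,i\Vdash C$ for some *$p$-successor* $v$ of $t$ at time $i$. This means that $v$ satisfies $p$ and $t\sim_bu\sim_av$ for some $u$, with $u$ and $v$ present at time $i$.

A $p$-successor remains a $p$-successor at all later times.

To construct models we use *diagrams*. A diagram with horizon $I$ is a finite tree in which every node has a label, a birth time at most $I$, and values for the variables from its birth until time $I+1$. No child is born before its parent. At a node and a time $i\le I$ from its birth on, $x$ and ${\bigcirc}x$ refer to the values at $i$ and $i+1$. The quantifier $\exists_p$ ranges over the node itself and its children already born, restricted to those whose label occurs in $p$.

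With a label $\mathsf{root}$ and variables $\mathsf{start},\mathsf{halt}$, put

$$\Phi(C):=K_a(\mathsf{root}\wedge\langle b\rangle\top\to C)\wedge K_a(\mathsf{root}\wedge\langle b\rangle[b]\bot\to\mathsf{start})\wedge\hat K_a(\mathsf{root}\wedge\langle b\rangle\top\wedge\mathsf{halt}).$$

A state or node *fulfils $C$ until $I$* if it satisfies $\mathsf{start}$ at time $0$, $\mathsf{halt}$ at time $I$, and $C$ throughout $[0,I]$.

**Lemma 23.**

1. If $s,\alpha\vDash\Phi(C)$, then, relative to the announcements $\alpha{\upharpoonright}_{!a}$, some state fulfils $C$ until some $I<|\alpha|_a$.
2. Suppose that the root of a diagram with horizon $I$ fulfils $C$ until $I$ and is the only node labelled $\mathsf{root}$. Then $\Phi(C)$ holds at some point with a generic history.

*Proof.* (1) Let $(t,\beta)$ witness the last conjunct, and put $I=\mathrm{lag}_b(\beta)-1$. Apply the first two conjuncts to the points $(t,\beta b^j)$ for $j\le I$.

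(2) Put $n=I+3$. For every node $v$, create a state $v$ satisfying its label, and states $w_{v,x}$ satisfying $p_x$. If $v$ is not the root, also create a state $u_v$. No other labels or atoms $p_x$ are true.

The $\sim_b$-class of $v$ consists of $v$, the states $w_{v,x}$, and the states $u_{v'}$ for the children $v'$ of $v$. The sets $\{v,u_v\}$ are $\sim_a$-classes. All remaining classes are singletons.

Schedule the model as follows. If $v$ is born at time $i$, the schedules of $v$, $u_v$ and $w_{v,x}$ have $n-i$ announcements. The root has schedule ${!}\,b\,{!}\,b\,{!}^{\,n-2}$. In the schedule of $w_{v,x}$, the number of receptions by $a$ before the $m$-th $!$ is $m-2$ if $m\ge2$ and $x$ is true at $v$ at time $n-m$. It is $m-1$ otherwise. These numbers are non-decreasing in $m$, so they define a schedule. There are no other receptions.

Apply Lemma 6, with the announcements $\gamma_1,\dots,\gamma_n$. The states created for $v$ are present exactly from its birth on. For $2\le m\le n-i$, agent $a$ can have lag at least $2$ at $w_{v,x}$ after $m$ announcements iff $x$ is true at $v$ at time $n-m$. The labelled successors of $v$ are $v$ and its children already born. By induction, clauses therefore have the same values at nodes in the model as in the diagram, at all times up to $I$.

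Evaluate $\Phi(C)$ at the root, after its generic history followed by $a^n$. At the $K_a$-accessible points satisfying $\mathsf{root}\wedge\langle b\rangle\top$, the number of receptions by $b$ ranges exactly from $2$ to $n-1$. These points represent the times $I,\dots,0$, so $\Phi(C)$ holds. ∎

### 7.2 Timers

Let $T_0=1$ and $T_{k+1}=T_k2^{T_k}$, so that $T_k\ge\mathrm{tower}(k)$. A *$k$-timer* is a clause $\Theta_k$, with variables $\mathsf{go}_k,\mathsf{wait}_k,\mathsf{ring}_k$, that has the following two properties for all $i\le I$. Only times up to $I$ are considered.

- **(S)** In any model, if a state satisfies $\Theta_k$ throughout $[i,I]$ and $\mathsf{go}_k$ at $i$, then it satisfies $\mathsf{wait}_k$ strictly between $i$ and $i+T_k$, and $\mathsf{ring}_k$ at $i+T_k$.
- **(R)** There is a diagram with horizon $I$ whose root is born at $i$ and satisfies $\Theta_k$ throughout $[i,I]$, $\mathsf{go}_k$ at $i$, and $\mathsf{wait}_k,\mathsf{ring}_k$ exactly at the times listed in (S). Its root may have any label not in $\Theta_k$, and its other labels occur in $\Theta_k$.

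A *rule* is an expression $A\Rightarrow(B,B')$, where $A,B,B'$ are clauses without quantifiers. It *holds with delay $T$* on $[i_0,I]$ if, whenever $A$ holds at a time $i$ in this interval, $B$ holds strictly between $i$ and $i+T$, and $B'$ holds at $i+T$. Again, times after $I$ are ignored.

Given a $k$-timer and a set $\mathcal R$ of rules $A_j\Rightarrow(B_j,B'_j)$, $1\le j\le l$, choose new labels $p_1,\dots,p_l$ and put

$$\mathrm{Enf}_k(\mathcal R):=\forall_{p_1\vee\dots\vee p_l}\Theta_k\wedge\bigwedge_j\Big((A_j\to\exists_{p_j}\mathsf{go}_k)\wedge(\exists_{p_j}\mathsf{wait}_k\to B_j)\wedge(\exists_{p_j}\mathsf{ring}_k\to B'_j)\Big).$$

This clause has two properties.

**(E1)** *If a state satisfies $\mathrm{Enf}_k(\mathcal R)$ throughout $[i_0,I]$, the rules hold there with delay $T_k$.* Indeed, when $A_j$ holds, some $p_j$-successor satisfies $\mathsf{go}_k$. It remains a successor, so it satisfies $\Theta_k$ until $I$. Property (S) then forces $B_j$ and $B'_j$ at the required times.

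**(E2)** *Any values of the variables on $[i_0,I+1]$ under which the rules hold with delay $T_k$ on $[i_0,I]$ occur at the root of a diagram satisfying $\mathrm{Enf}_k(\mathcal R)$ on $[i_0,I]$.* Give the root any label not in the clause. For each $j$ and each time $i$ at which $A_j$ holds, attach the diagram from (R), born at $i$ and labelled $p_j$. These children wait and ring only when the rules already require $B_j$ and $B'_j$.

**Lemma 24.** For every $k$ there is a $k$-timer of length $O(k)$, counting atoms as single symbols, and it is computable in time polynomial in $k$.

*Proof.* Take $\Theta_0:=\mathsf{go}_0\to{\bigcirc}\mathsf{ring}_0$. Given $\Theta_k$, take new variables $\mathsf{go},\mathsf{wait},\mathsf{ring}$, with the index $k+1$ omitted. Take also new variables $f$ (first position of a block), $x$ (bit) and $y$ (carry). Write $\oplus$ for exclusive or, and put $o:=x\wedge y\wedge{\bigcirc}f$. Let $\Theta_{k+1}$ be the conjunction of $\mathrm{Enf}_k$ applied to the rules

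$$f\Rightarrow(\neg f,f),\qquad\mathsf{go}\Rightarrow(\neg x,\top),\qquad x\oplus y\Rightarrow(\top,x),\qquad\neg(x\oplus y)\Rightarrow(\top,\neg x)$$

and of the clauses

$$\begin{gathered}
\mathsf{go}\to f\wedge\neg x,\qquad f\to y,\qquad\neg{\bigcirc}f\to({\bigcirc}y\leftrightarrow x\wedge y),\\
(\mathsf{go}\vee\mathsf{wait})\wedge\neg o\to{\bigcirc}\mathsf{wait},\qquad(\mathsf{go}\vee\mathsf{wait})\wedge o\to{\bigcirc}\mathsf{ring}.
\end{gathered}$$

It contains one copy of $\Theta_k$ and a constant number of other symbols.

For (S), put $T=T_k$ and suppose that $\mathsf{go}$ holds at $i$. At every time $i+cT+d\le I$ with $c\ge0$ and $0\le d<T$:

- $f$ holds iff $d=0$;
- $x$ is bit $d$ of $c\bmod2^T$, least significant bit first;
- $y$ holds iff all lower bits of that number are $1$.

This follows by induction on time, using (E1). The first rule determines $f$. The second rule and the first clause determine $x$ in block $0$, and the last two rules determine it in later blocks. The second and third clauses determine $y$.

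So, among the times from $i$ to $I-1$, $o$ holds exactly at those congruent to $i-1$ modulo $T2^T=T_{k+1}$. The last two clauses now give (S).

For (R), give $f,x,y$ the values just listed. Make $\mathsf{go}$ true only at $i$, $\mathsf{wait}$ exactly at the times strictly between $i$ and $i+T_{k+1}$, and $\mathsf{ring}$ only at $i+T_{k+1}$. All the rules and clauses hold, and (E2) supplies the diagram. ∎

### 7.3 The lower bound

*Proof of the lower bound in Theorem 22.* Consider a number $k\ge2$ in unary, together with a deterministic one-tape machine that, started on a blank tape, stays within the first $T_k-1$ cells. Every problem in TOWER reduces in elementary time to acceptance for such pairs, by building the input into the machine and taking $k$ large enough.

Put $T=T_k$. Write the computation as a sequence of symbols $z_0z_1\cdots$, in blocks of length $T$. Each block consists of $\#$ followed by a configuration, with the machine state attached to the scanned cell. A halting configuration repeats forever. The first block consists of $\#$, a symbol $\iota$ for the initial state on a blank, and blanks. There is a function $F$, read off the transition table, such that $z_{j+T}=F(z_{j-1},z_j,z_{j+1})$ whenever $z_j\neq\#$.

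Use variables $z,z'$ for every symbol $z$, and a variable $\mathsf{start}'$. Let $C$ be the conjunction of:

- a clause saying that exactly one unprimed symbol holds;
- the clauses $z\to{\bigcirc}z'$ for every symbol $z$;
- the clauses $\mathsf{start}\to\#\wedge{\bigcirc}\mathsf{start}'$ and $\mathsf{start}'\to\iota$;
- a clause saying that $\mathsf{halt}$ implies a symbol carrying the accepting state;
- $\mathrm{Enf}_k$ applied to the following rules, for all symbols $x,y,z$ with $y\ne\#$:

$$\#\Rightarrow(\neg\#,\#),\qquad\mathsf{start}'\Rightarrow(\mathsf{blank}\vee\#,\top),\qquad x'\wedge y\wedge{\bigcirc}z\Rightarrow(\top,F(x,y,z)).$$

Suppose that a state fulfils $C$ until $I$. By (E1) and induction on $j\le I$, its symbol at time $j$ is $z_j$. The first rule places the separators, the second completes the initial block, and the third computes the later blocks. Since $\mathsf{halt}$ holds at $I$, the machine accepts.

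Conversely, suppose that $z_I$ carries the accepting state. At time $j$, make $z_j$ true, and also $z'_{j-1}$ if $j>0$. Make $\mathsf{start},\mathsf{start}',\mathsf{halt}$ true at times $0,1,I$ respectively, and everything else false. By (E2), these values extend to a diagram whose root fulfils $C$ until $I$.

By Lemma 23, $\neg\Phi(C)$ is always-valid iff the machine does not accept. This formula has no sending modalities, and TOWER is closed under complement. ∎

**Corollary 25.** Let $|\mathcal A|\ge2$. There are formulas $\varphi_k\in\mathcal L$ of length $O(k)$ that are not always-valid, but hold at every point with at most $T_k$ announcements. Hence $(\mathrm R^*)$ becomes unsound if its premises are restricted to words whose length is bounded by an elementary function of the length of $\varphi$.

*Proof.* Let $C_k:=(\mathsf{start}\to\neg\mathsf{halt})\wedge\mathrm{Enf}_k\{\mathsf{start}\Rightarrow(\neg\mathsf{halt},\top)\}$ and $\varphi_k:=\neg\Phi(C_k)$. By (E1), fulfilling $C_k$ until $I$ requires $I\ge T_k$. By (E2), $I=T_k$ is possible. Lemma 23 gives the first assertion. For large $k$, every $[\alpha]\varphi_k$ in the restricted rule is then $\epsilon$-valid. So the premises are derivable, as in the proof of Theorem 19, while the conclusion is not always-valid. ∎

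## 8 Comparison to other works

**Asynchronous announcements.** The language $\mathcal L$ and the reduction at the empty history come from [3]. The closest result is the completeness theorem of [1]. There, $(\mathrm R^*)$ supplies the history of the countermodel, whereas here that history is constructed from a run. Knight, Maubert and Schwarzentruber [10] obtain complexity results for a different semantics, in which agents also consider messages they have not received. The logic of [2] has a quantifier over histories in its language and an infinitary axiomatisation. Our results do not cover that quantifier.

**Looking into the past.** Baltag, Özgün and Vargas Sandoval [5] obtain a finitary system for a variant of arbitrary public announcement logic by adding a memory to the models and operators that access it. Converse announcements are studied in [4]. Our modality $\langle-\rangle$ is in the same spirit, but it needs no change to the models or to the meaning of the old formulas.

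**Knowledge and time.** Axiom (W3) is a form of perfect recall. The use of types of decreasing depth, with sequences of types lifted along epistemic relations, follows Halpern, van der Meyden and Vardi [8]. Applying induction to the disjunction of the reachable types is the argument of Kozen and Parikh [11]. The map $\chi\mapsto\chi^D$ is an analogue of Brzozowski's derivatives [6], taken at the end of a queue.

Yardsticks go back to Stockmeyer [13], and Halpern and Vardi [9] used them for non-elementary lower bounds on logics of knowledge and time. Successors that persist over time also occur in products with expanding domains [7]. The new step in Section 7 is to obtain such a flow of time, and variables that change along it, from constant atoms and uncertainty about receptions.

## 9 Conclusion and future research

The always-validities of asynchronous announcement logic have finitary axiomatisations and are decidable, for every finite non-empty set of agents. With at least two agents they are TOWER-complete, and the shortest history refuting a formula can have non-elementary length.

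Two questions remain open. Our system with finitely many schemata uses additional modalities, while our systems within $\mathcal L$ use a computed set of premises. We do not know whether finitely many ordinary schemata suffice within $\mathcal L$. We also have not determined the exact complexity for a single agent.
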